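# A Square-Root Limit on Linear Distributed Sensing with Locally Known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-passive consensus filters track a weighted average of measurements when only some agents can sense. They are linear in the measurements, and each agent's gains depend on its own weight but on no other. We bound the best worst-case tracking error of all such filters on a connected undirected graph with $n$ agents and diameter $D$. We assume one exchange per round and weights in $[0,1]$ with total at least $\phi$.

For constant weights and measurements of at most unit rate, every filter has error at least $\sqrt n/6$, even on the complete graph. The optimal error equals the square root of an optimized commute time up to absolute constants on every tree, and up to a factor $O(\log 2D)$ on every graph. If the weights vary freely, the gains use only the current weight, and only the weighted average is required to have unit rate, the optimal error is $\Theta(nD/\phi)$ on every graph. By comparison, sharing the weights and dividing gives error $D$.

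## I. Introduction

Dynamic consensus filters fuse changing measurements through exchanges between neighbors [2]. In many sensor networks, only some agents observe the target, and they do so with unequal quality. Agent $j$ then has a weight $w_j(t)\ge0$, its *value of information*, and the network must track

$$\epsilon(t)=\frac{\sum_j w_j(t)c_j(t)}{\sum_j w_j(t)},\tag{1}$$

where $c_j(t)$ is the measurement of agent $j$.

Peterson, Yucelen, Chowdhary, and Kannan [1] gave a filter and an ultimate error bound for this problem. Later designs exchange less information [3] or tolerate abrupt changes of weight [4]. All of these are linear in the measurements, and each weight enters only its owner's update. An alternative is to average the numerator and denominator of (1) separately and divide. Chung and Kia [4] moved away from that approach to save communication and avoid zero crossings. These works analyze particular filters and leave open what the linear architecture itself costs.

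Existing lower bounds do not answer this question. The slow convergence caused by a small grounded Laplacian eigenvalue [5] concerns a specific update rule. The quadratic bound of [6] assumes memoryless agents, and memory removes it [7]. The bounds of [8] measure the time that information needs to spread. The square-root bounds for decentralized optimization [9] use high-dimensional problems, whereas (1) is scalar.

In this paper, we allow any finite state dimension, arbitrarily large time-varying gains, and full knowledge of the graph. Under the assumptions in the abstract, made precise in Section IV-A, we prove the following.

- **Constant weights.** The optimal error lies between $\sqrt n/6$ and $35\sqrt{\mathcal C}$, where $2\mathcal C$ is the least maximal commute time of a reversible random walk on the graph. The upper bound is tight up to a constant on trees and up to a logarithm in general. On bounded-degree expanders, the optimum is $\Theta(\sqrt n)$, against $O(\log n)$ with shared weights.
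- **Freely varying weights.** The best bound that depends only on the rate of $\epsilon$ is $\Theta(nD/\phi)$. It is $nD/(2\phi)+O(D)$ when the radius equals the diameter.
- **Weights refreshed every $\tau$ rounds.** The error is $\Omega(n/\tau+\sqrt n)$, even if all active sensors agree. This is tight on the complete graph with $\phi=1$.

The last two results assume that gains depend on the current weight only. We also extend the square-root bound to continuous-time filters with bounded gains, including that of [1].

The main observation is that a filter's response is a low-degree polynomial in the agents' activity indicators, and that accurate tracking makes this polynomial approximate their logical OR. The square-root degree bound for OR is due to Nisan and Szegedy [10], and applying it to algorithms is the polynomial method of [11]. Our rates have counterparts in quantum search: $\sqrt{nD}$ in [12], effective resistance in [13], [14], root-sum-square costs in [15], and $n/\tau+\sqrt n$ in [16]. The spatial lower bounds in [12], [14] use unitarity, which filters lack, and search algorithms do not compute weighted averages. Lemmas 2 and 3 supply these two missing steps and are, to our knowledge, new.

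## II. Mathematical Preliminaries

Let $\mathcal G$ be a connected undirected graph on a set $V$ of $n\ge4$ agents. Write $d(u,v)$ for distance, $D$ for the diameter, and $R=\min_v\max_u d(u,v)\ge D/2$ for the radius. A *walk* of length $k$ is a sequence $v_0,\dots,v_k$ whose consecutive terms are equal or adjacent. Let $N(r)$ be the largest size of a set with pairwise distances at least $r$. For a nonnegative vector $w$, put $\nu(w)=w/\|w\|_1$, with $\nu(0)=0$.

For edge conductances $g_e\ge0$ with total $|g|>0$, let $\mathrm{res}_g(u,v)$ be the effective resistance. It satisfies the triangle inequality and does not increase when conductance is added. The commute time between $u$ and $v$ is $2|g|\,\mathrm{res}_g(u,v)$ [17, Chs. 9–10]. Define

$$\mathcal C=\min_g\ |g|\max_{u,v}\mathrm{res}_g(u,v).$$

The minimum exists by scale invariance and lower semicontinuity. Dirichlet's principle with the potential $d(u,\cdot)$ gives $\mathrm{res}_g(u,v)\ge d(u,v)^2/|g|$. Unit conductances on a shortest-path tree give an upper bound, so

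$$D^2\le\mathcal C\le 2nD.\tag{2}$$

**Lemma 1** (Bernstein's inequality [18, Ch. 11]). *If $f(\theta)$ is a finite linear combination of exponentials $\mathrm e^{\mathrm i\omega\theta}$ with real frequencies $|\omega|\le\Omega$, then $\sup_{\mathbb R}|f''|\le\Omega^2\sup_{\mathbb R}|f|$.*

Next, consider a finite rooted tree with leaf set $X$. The root has length $0$, and every other node $b$ has a length $\ell_b>0$. Let $X_b$ be the set of leaves at or below $b$. Define

$$Z_b=\Big(\sum_{b'\text{ child of }b}\Phi_{b'}^2\Big)^{1/2},\qquad \Phi_b=\ell_b+Z_b,\tag{3}$$

and let $\Phi$ be the value at the root. For $S\subseteq X$, let $\ell(S)$ be the total length of the nodes $b$ with $X_b\cap S\ne\emptyset$.

**Lemma 2.** *Let $p(a)=\sum_Sp_S\prod_{v\in S}a_v$ be a real polynomial on $\{0,1\}^X$ with $p_S=0$ whenever $\ell(S)>L$. Then*

$$\max_{a\ne0}|p(a)|\ge\frac{\Phi^2-L^2}{\Phi^2+L^2}\,|p(0)|.$$

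*In particular, the star with unit lengths gives this inequality with $\Phi^2=|X|$ for every polynomial of degree at most $L$.*

*Proof.* We may assume that $p(0)=1$ and $\delta:=\max_{a\ne0}|p(a)|<1$. We construct a family of probability distributions that leaves $a=0$ quickly, while the expectation of $p$ has only low frequencies.

For each node $b$, use the space $\bigotimes_{v\in X_b}\mathbb R^2$, whose orthonormal basis is indexed by $\{0,1\}^{X_b}$. Let $o_b$ be the basis vector of the zero string. At a leaf, let $u_b$ be the other basis vector. At any other node, let

$$u_b=Z_b^{-1}\sum_{b'}\Phi_{b'}u_{b'},$$

where the strings of each child $b'$ are padded with zeros. The summands are orthogonal, so $u_b$ is a unit vector orthogonal to $o_b$. Set

$$J_b=u_bo_b^\top-o_bu_b^\top,\qquad U_b(\theta)=\Big(\bigotimes_{b'}U_{b'}(\theta)\Big)\mathrm e^{\theta\ell_bJ_b},$$

where the first factor is the identity at a leaf. Each $U_b(\theta)$ is orthogonal and $U_b(0)=I$. By induction,

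$$U_b'(0)o_b=Z_bu_b+\ell_bu_b=\Phi_bu_b.$$

Fix $S\subseteq X$, and let $M_b$ be the diagonal matrix with entries $\prod_{v\in S\cap X_b}a_v$. If $S\cap X_b=\emptyset$, then $U_b^\top M_bU_b=I$. Otherwise,

$$U_b^\top M_bU_b=\mathrm e^{-\theta\ell_bJ_b}\Big(\bigotimes_{b'}U_{b'}^\top M_{b'}U_{b'}\Big)\mathrm e^{\theta\ell_bJ_b},$$

where the middle factor is $M_b$ at a leaf. The eigenvalues of $J_b$ lie in $\{0,\pm\mathrm i\}$, so the outer factors add at most $2\ell_b$ to the frequencies. Hence the entries at the root have frequencies at most $2\ell(S)$. This is the causal-cone cancellation used in tensor networks [19].

Let $\psi(\theta)=U_{\rm root}(\theta)o_{\rm root}$ and $f(\theta)=\sum_a\psi_a(\theta)^2p(a)$. Then $f$ has frequencies at most $2L$, takes values in $[-\delta,1]$, and satisfies $f(0)=1$. Moreover,

$$1-f(\theta)\ge(1-\delta)\sum_{a\ne0}\psi_a(\theta)^2=(1-\delta)\Phi^2\theta^2+O(\theta^3).$$

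Lemma 1, applied to $f-(1-\delta)/2$, now gives

$$2(1-\delta)\Phi^2\le|f''(0)|\le2L^2(1+\delta).$$

Solving for $\delta$ proves the claim. ∎

The next lemma approximates a global weighted average by a signed combination of local ones. For a walk $P$, let $w|_P$ be $w$ with its entries outside $P$ set to zero.

**Lemma 3.** *For every integer $q\ge1$, there are real numbers $\chi_P$, indexed by the closed walks of length at most $2q-2$, such that every nonzero $w\ge0$ satisfies*

$$\Big\|\sum_P\chi_P\,\nu(w|_P)-\nu(w)\Big\|_1\le\frac{72\,\mathcal C}{q^2}.$$

*Proof.* Take optimal conductances $g$, with weighted degrees $g_u>0$ and symmetric normalized Laplacian $H$. For $Y\subseteq V$, delete the rows and columns in $Y$ to obtain $H_Y$. Its eigenvalues $\lambda_1(Y)\le\lambda_2(Y)\le\cdots$ lie in $[0,2]$. For $v\notin Y$, Cauchy interlacing gives

$$\lambda_k(Y)\le\lambda_k(Y\cup\{v\})\le\lambda_{k+1}(Y).\tag{4}$$

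The inverse of the Laplacian grounded at $v$ has diagonal entries $\mathrm{res}_g(u,v)$. Therefore

$$\sum_k\frac1{\lambda_k(\{v\})}=\sum_{u\ne v}g_u\,\mathrm{res}_g(u,v)\le2\mathcal C.\tag{5}$$

For $0<\theta\le\pi$, put $s=\sin(\theta/2)$, $\lambda=2s^2$, and $K=\sin(q\theta/2)/(qs)$. The Jackson kernel $K^4$ is a polynomial $f(\lambda)$ of degree $2q-2$ with $f(0)=1$. We have $|K|\le\min\{1,1/(qs)\}$ and $|dK/d\theta|\le1/s$. Since $s\ge\theta/\pi$ and $\lambda\le\theta^2/2$,

$$0\le f(\lambda)\le\frac2{q^2\lambda},\qquad \int_\lambda^2|f'|\le\int_\theta^\pi\frac{4\pi^3}{q^2\vartheta^3}\,d\vartheta\le\frac{32}{q^2\lambda}.\tag{6}$$

Expanding traces of matrix powers as sums over closed walks defines coefficients $\chi_P$, independent of $Y$, with

$$F(Y):=\operatorname{tr}f(H_Y)=\sum_P\chi_P\,\mathbf 1[P\text{ avoids }Y].$$

Order the support of $w$ arbitrarily as $v_1,\dots,v_m$, and put $Y_l=\{v_1,\dots,v_l\}$. Define $y_{v_l}=F(Y_{l-1})-F(Y_l)$, with $y_v=0$ outside the support.

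Since $\lambda_1(\emptyset)=0$, equations (4)–(6) place both $F(\emptyset)-1$ and $F(Y_1)$ in $[0,4\mathcal C/q^2]$. Thus $|y_{v_1}-1|\le4\mathcal C/q^2$.

As $l$ grows, each $\lambda_k(Y_l)$ is nondecreasing until the index $k$ exceeds the matrix size. The second bound in (6) controls the change due to its motion, and the first controls the change due to its removal. Hence

$$\sum_{l\ge2}|y_{v_l}|\le\sum_k\frac{34}{q^2\lambda_k(Y_1)}\le\frac{68\,\mathcal C}{q^2}.$$

So $\|y-\mathbf 1_{v_1}\|_1\le72\mathcal C/q^2$ for every ordering, where $\mathbf 1_v$ is the indicator vector of $v$.

Now order the agents by independent exponential variables with rates $w_v$, a device used for distributed summation in [20]. Then $\mathbb E\,\mathbf 1_{v_1}=\nu(w)$. Also, $y_v$ is the sum of $\chi_P$ over the walks whose earliest agent in this order is $v$. Hence $\mathbb Ey=\sum_P\chi_P\nu(w|_P)$. Convexity of the norm completes the proof. ∎

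## III. Overview of Linear Active-Passive Filters

An agent is *active* if its weight is positive and *passive* otherwise. We set $c_i(t)=0$ for a passive agent. With one input per active agent, the filter of [1] is

$$\begin{aligned}\dot x_i&=-\alpha\sum_{j\sim i}(x_i-x_j)+\sum_{j\sim i}(\xi_i-\xi_j)-\alpha w_i(x_i-c_i),\\ \dot\xi_i&=-\gamma\sum_{j\sim i}(x_i-x_j)-\gamma\sigma\xi_i.\end{aligned}\tag{7}$$

A continuous-time filter can be sped up by scaling its coefficients. We therefore measure time in communication rounds, and return to (7) in Corollary 4.

**Definition 1.** A *weight-local linear filter* has the form

$$z_i(t)=\sum_{j:\,d(i,j)\le1}A_{ij}\big(t,w_i(t)\big)z_j(t-1)+B_i\big(t,w_i(t)\big)c_i(t),\qquad z_i(-1)=0.\tag{8}$$

The estimate $x_i(t)$ is the first entry of the finite-dimensional vector $z_i(t)$. The dimensions and the functions $A_{ij},B_i$ are arbitrary and may be designed for the graph. Below, "filter" means such a system unless stated otherwise.

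**Remark 1.** Additional states can hold delayed signals, differences of measurements, and messages scaled by the sender's weight. Thus (8) includes the Euler discretization of (7) and the discrete-time algorithm of [4]. Nonzero initial states cannot improve the worst-case errors below. They add a term independent of $c$, and our signal classes are invariant under $c\mapsto-c$.

**Lemma 4.** *Every filter satisfies $x_i(t)=\sum_{s=0}^t\sum_jh_{ij}(t,s)c_j(s)$, where $h_{ij}(t,s)$ is a finite sum of products*

$$\prod_{k=0}^{t-s}f_k\big(w_{v_k}(s+k)\big)\tag{9}$$

*along walks from $v_0=j$ to $v_{t-s}=i$. Conversely, for a fixed walk of length $T$ and fixed functions $f_k$, a time-invariant filter can deliver to agent $i$ the product (9), with $s=t-T$, multiplied by $c_j(t-T)$.*

*Proof.* Iterate (8) and expand the matrix products entrywise. For the converse, place a scalar state $u_k$ at $v_k$, with $u_0(t)=f_0(w_j(t))c_j(t)$ and $u_k(t)=f_k(w_{v_k}(t))u_{k-1}(t-1)$. ∎

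## IV. Limits on the Exploitation of Heterogeneity

### A. Problem Setup

Fix $0<\phi\le1$ and put $\kappa=n/\phi$. The weights satisfy

$$w(t)\in[0,1]^n,\qquad W(t):=\sum_jw_j(t)\ge\phi.$$

The signals $c$ and $\epsilon$ vanish for $t<0$, and $\Delta c(t)=c(t)-c(t-1)$.

For a filter and a class of weights and signals, let $E(t)$ be the supremum of $\max_i|x_i(t)-\epsilon(t)|$ over the class. The *optimal ultimate bound* is the infimum of $\limsup_tE(t)$ over all filters. We consider two cases.

- $\Lambda_{\rm c}$ is the optimum for constant weights and $\|\Delta c(t)\|_\infty\le1$.
- $\Lambda_\tau$ is the optimum when the weights change only at multiples of the integer $\tau\ge1$ and $|\Delta\epsilon(t)|\le1$. Individual measurements are otherwise unrestricted.

The first case corresponds to Corollary 1 of [1]. The second asks for a bound in terms of the rate of $\epsilon$ alone, without the terms in [1, Remark 5] for sensor disagreement and its rate.

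**Remark 2.** Outside Definition 1, the agents can forward $w_jc_j$ and $w_j$, divide their sums, and output $\epsilon(t-D)$. The error is then at most $D$ in both cases.

We will use the *reference filter*

$$y(t+D)=y(t)+\frac2{n+\phi}\sum_jw_j(t)\big(c_j(t)-y(t)\big),\tag{10}$$

with $y(t)=0$ for $t<D$. Every agent keeps a copy of $y$. Agent $j$ forms its summand at time $t$ and sends it along shortest paths, delayed to arrive everywhere at time $t+D$. This is a time-invariant instance of (8). With $\rho=(\kappa-1)/(\kappa+1)$, it satisfies

$$|y(t+D)-\epsilon(t)|\le\rho\,|y(t)-\epsilon(t)|.\tag{11}$$

This is the classical gradient-descent rate, whose optimality for sector-bounded problems is studied in [21].

**Definition 2.** A *hierarchy on $\mathcal G$* is a rooted tree with lengths, as in Section II, whose leaves form a set $X\subseteq V$. Its root must have at least two children, and

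$$\ell(\{u,v\})-\ell(\{u\})\le d(u,v)\qquad\text{for all }u,v\in X.$$

It need not be a subgraph of $\mathcal G$.

### B. Performance Limits and Guarantees

**Theorem 1.** *For every hierarchy on $\mathcal G$,*

$$\Lambda_{\rm c}\ge\max\{D,\Phi/6\}.$$

*This holds even if all weights are $0$ or $1$ and all active agents measure the same signal.*

*Proof.* Fix a filter with a finite ultimate bound, an agent $i$, and a large time $t$. For an integer $1\le T\le t+1$ and a binary vector $a$, apply the test

$$w=a,\qquad c_j(s)=a_j\max\{0,s-t+T\}.\tag{12}$$

If $a\ne0$, this input is admissible and $\epsilon(t)=T$. By Lemma 4, only walks of length at most $T-1$ contribute to $x_i(t)$.

First take $T=D$, and choose $i$ and a single active agent at distance $D$. Then $x_i(t)=0$, so $E(t)\ge D$.

Next let $a$ range over $\{0,1\}^X$, with all other agents passive, and put $p(a)=1-x_i(t)/T$. The recursion is also defined at $a=0$, where its input vanishes. Thus

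$$p(0)=1,\qquad |p(a)|\le E(t)/T\quad(a\ne0).$$

Every function of one binary variable is affine. So $p$ is a multilinear polynomial, and the variables of each monomial lie on one walk of length at most $T-1$.

Suppose such a walk visits the elements of $S$ in the order $u_1,\dots,u_m$. Comparing $u_1$ with a leaf below a different child of the root gives $\ell(\{u_1\})\le D$. By Definition 2, adding $u_k$ increases $\ell$ by at most $d(u_{k-1},u_k)$. Hence $\ell(S)\le L:=D+T-1$.

Choose $T=\lceil2E(t)\rceil$, which is at most $t+1$ for large $t$. Then $L\le3E(t)$ and $|p(a)|\le1/2$ for $a\ne0$. Lemma 2 gives $\Phi^2\le3L^2$. Therefore $E(t)\ge\Phi/(3\sqrt3)\ge\Phi/6$. ∎

**Theorem 2.** *For every $\mathcal G$ and $\phi$,*

$$\Lambda_{\rm c}\le35\sqrt{\mathcal C}.$$

*A time-invariant filter, designed for $\mathcal G$ and $\phi$, meets this bound at all times.*

*Proof.* For constant weights, (10) gives

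$$y(t)=\sum_{T\ge0}\zeta_T^\top\Delta c(t-T),\qquad \zeta_T=\Big[1-\Big(1-\frac{2W}{n+\phi}\Big)^{\lfloor T/D\rfloor}\Big]\nu(w).$$

Thus $\|\zeta_T-\nu(w)\|_1\le\rho^{\lfloor T/D\rfloor}$. We replace the first $T_1$ coefficients by ones that converge faster.

Round each weight down to a multiple of $\eta$, where $0<\eta<\phi/n$, to obtain $\tilde w\neq0$. Then $\|\nu(\tilde w)-\nu(w)\|_1\le2n\eta/\phi$. For $T\ge D$, put $q=\lfloor(T-D)/2\rfloor+1$. If $q^2>72\mathcal C$, use Lemma 3 to define

$$\mu_T=\sum_P\chi_P\,\nu(\tilde w|_P).$$

For all other $T$, including $T<D$, put $\mu_T=0$. The estimate is

$$x_i(t)=y(t)+\sum_{T<T_1}(\mu_T-\zeta_T)^\top\Delta c(t-T).\tag{13}$$

We check that (13) has the form (8). Entry $j$ of $\nu(\tilde w|_P)$ vanishes unless $j$ lies on $P$. The rounded weights take finitely many values, so this entry is a finite linear combination of products of indicators, each involving one weight on $P$. These factors can be collected by starting at $j$, going once around $P$, and following a shortest path to $i$. This walk has length at most $2q-2+D\le T$.

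By Lemma 4 applied to (10), entry $j$ of $\zeta_T$ is also a finite sum of products along walks from $j$ to $i$ of length at most $T$. Pad all these walks by waiting, to lengths $T$ and $T+1$ for the two terms of $\Delta c_j(t-T)$. The converse part of Lemma 4 then realizes (13) with finitely many states.

Since $\epsilon(t)=\sum_{T\ge0}\nu(w)^\top\Delta c(t-T)$, the error is at most

$$D+2\sum_{q\ge1}\min\Big\{1,\frac{72\mathcal C}{q^2}\Big\}+\frac{2n\eta T_1}{\phi}+\sum_{T\ge T_1}\rho^{\lfloor T/D\rfloor}.$$

Comparison with an integral bounds the sum over $q$ by $2\sqrt{72\mathcal C}$. By (2), the first two terms total at most $(1+4\sqrt{72})\sqrt{\mathcal C}<34.95\sqrt{\mathcal C}$. Choose $T_1$ large, and then $\eta$ small. ∎

**Remark 3.** The bound does not depend on $\phi$, so widely differing weights do not increase it. The filter (13) may, however, have a very large state dimension and long messages. Its purpose is to show how far lower bounds can go.

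**Theorem 3.** *For every $\mathcal G$ and $\phi$,*

$$\frac R2\Big(\frac n\phi-3\Big)\le\Lambda_1\le\frac D2\Big(\frac n\phi+1\Big).$$

*Proof.* By (11), the error of (10) at time $t+D$ is at most $\rho$ times its error at time $t$, plus $D$. It therefore never exceeds $D/(1-\rho)=D(\kappa+1)/2$.

For the lower bound, fix a filter with a finite ultimate bound, an agent $i$, and a large $t$. Restrict every $w_v(s)$ to $\{\phi/n,1\}$. All such histories are admissible, and all agents are active.

A measurement vector orthogonal to $w(s)$, applied only at time $s$, gives $\epsilon\equiv0$ and can be scaled arbitrarily. Since $E(t)<\infty$, it cannot affect $x_i(t)$. Hence there are scalars $\beta_s$, depending on the weight history, with

$$h_{ij}(t,s)=\beta_sw_j(s)\qquad\text{for all }j.$$

We claim that $\beta_s$ depends only on weights at times $s+R$ and later. Given $v$ and $s'<s+R$, choose $j$ with $d(j,v)\ge R$. No walk leaving $j$ at time $s$ is at $v$ at time $s'$. By Lemma 4, $\beta_s=h_{ij}(t,s)/w_j(s)$ does not depend on $w_v(s')$.

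Put $e_s=1-\sum_{k=s}^t\beta_kW(k)$, so that $e_{t+1}=1$. Summation by parts gives

$$\epsilon(t)-x_i(t)=\sum_{s=0}^te_s\,\Delta\epsilon(s).$$

Choosing the signs of the increments shows that $E(t)\ge\sum_{s=0}^t|e_s|$ for every history.

Now choose the weights backward in time, in blocks of $R$ rounds, with $W(k)\in\{\phi,n\}$. Suppose they are fixed from time $s$ onward. Then $e_s$ and $\beta_{s-R},\dots,\beta_{s-1}$ are already determined. Let $Q=\sum_{k=s-R}^{s-1}|\beta_k|$ and $\varrho=(\kappa-3)/(\kappa-1)\in(0,1)$. There are two cases.

1. If $(n-\phi)Q\ge2|e_s|$, the largest and smallest attainable values of $e_{s-R}$ differ by at least $2|e_s|$. Choose one with $|e_{s-R}|\ge|e_s|$.
2. Otherwise, take $W=\phi$ throughout the block. All $R$ values in the block then satisfy $|e_k|\ge|e_s|-\phi Q\ge\varrho|e_s|$.

Fix $m$. If the second case occurs fewer than $m$ times, every block contributes at least $\varrho^m$. Then $E(t)\ge\lfloor(t+1)/R\rfloor\varrho^m$, which is impossible for large $t$. So it occurs at least $m$ times, and $E(t)\ge R\sum_{k=1}^m\varrho^k$. Letting $t\to\infty$ and then $m\to\infty$ gives $R\varrho/(1-\varrho)=R(\kappa-3)/2$. ∎

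**Remark 4.** Theorem 1 also covers gains that depend on the whole history of the agent's own weight, because its test weights are constant. Theorem 3 and the $n/\tau$ bound below do not cover such gains. Theorem 3 also uses the absence of a bound on sensor disagreement, whereas the $n/\tau$ bound does not.

### C. Special Case Corollaries

We first compare Theorems 1 and 2 on arbitrary graphs.

**Corollary 1.** *For $1\le r\le D$, we have $\Lambda_{\rm c}\ge r\sqrt{N(r)}/6$. Moreover,*

$$\max\Big\{\frac{\sqrt n}6,\ \frac{\sqrt{\mathcal C}}{17\log_2(2D)}\Big\}\le\Lambda_{\rm c}\le35\sqrt{\mathcal C}\le50\sqrt{nD}.$$

*Proof.* Take the star whose leaves form a largest $r$-separated set, and give each leaf length $r$. This is a hierarchy with $\Phi=r\sqrt{N(r)}$. Theorem 1 gives the first claim, and $r=1$ gives $\sqrt n/6$.

Let $m=\lfloor\log_2D\rfloor+1$, and let $X_k$ be a largest $2^k$-separated set. Then $X_0=V$ and $X_m$ is a single vertex. For each $k<m$, join every point of $X_k$ to $X_{k+1}$ by a shortest path. By maximality, this path has length less than $2^{k+1}$. Add conductance $N(2^k)^{-1/2}$ to each of its edges.

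The total conductance, and the resistance from any vertex to $X_m$, are both at most

$$\Sigma=\sum_{k<m}2^{k+1}\sqrt{N(2^k)}\le12m\Lambda_{\rm c}.$$

Thus $\sqrt{\mathcal C}\le\sqrt2\,\Sigma\le17m\Lambda_{\rm c}$. The upper bounds follow from Theorem 2 and (2). ∎

On trees, the logarithm disappears.

**Corollary 2.** *Let $\mathcal G$ be a tree, rooted at a vertex of degree at least two. Compute $\Phi$ from (3) with unit lengths at all other vertices. Then*

$$\sqrt{\mathcal C}/9\le\Phi/6\le\Lambda_{\rm c}\le35\sqrt{\mathcal C}\le50\,\Phi.$$

*Proof.* The tree is a hierarchy on itself, so it suffices to prove $\mathcal C\le2\Phi^2$. For each nonroot $b$, we construct conductances on its subtree and its parent edge. They will total $\Phi_b$, and every resistance from the parent of $b$ will be at most $\Phi_b$.

Multiply the conductances constructed for each child $b'$ by $\Phi_{b'}/Z_b$. They then total $Z_b$, and all resistances from $b$ are at most $Z_b$. Giving the parent edge unit conductance completes the induction, including the case of a leaf. At the root, the same scaling gives total $\Phi$ and resistances from the root at most $\Phi$. The triangle inequality gives $\mathcal C\le2\Phi^2$. ∎

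The next corollary connects constant and freely varying weights.

**Corollary 3.** *On every graph, $\Lambda_\tau\ge\max\{n/(16\tau),\sqrt n/6\}$, even with binary weights and identical active measurements. On the complete graph with $\phi=1$,*

$$\Lambda_\tau=\Theta(n/\tau+\sqrt n).$$

*Proof.* The tests (12) belong to this class, which gives $\sqrt n/6$. This also gives $n/(16\tau)$ if $4\tau^2>n$.

Otherwise, let $m=\lfloor n/(4\tau^2)\rfloor$ and $T=m\tau$, and let $t+1$ be a large multiple of $\tau$. Use the ramp in (12), with separate activity vectors $a^1,\dots,a^m$ in its $m$ periods and all agents active before it begins. By Lemma 4, $p=1-x_i(t)/T$ has degree at most $\tau$ in each $a^l$, and $p(0,\dots,0)=1$.

Apply the star case of Lemma 2 to each vector in turn. This produces nonzero $a^1,\dots,a^m$ with

$$|p|\ge(1-2\tau^2/n)^m\ge1/2.$$

Therefore $E(t)\ge m\tau/2\ge n/(16\tau)$.

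On the complete graph, let $k=\min\{\tau,\lceil\sqrt n\rceil\}$, and divide each period into frames of between $k$ and $2k$ rounds. The agents keep a common value $y$. In a frame starting at $t_0$, they store $c_j(t_0)$ and perform the $k$ steps of the classical Chebyshev iteration

$$y\leftarrow y+\theta_l^{-1}\sum_jw_j\big(c_j(t_0)-y\big),$$

where $\theta_1,\dots,\theta_k$ are the Chebyshev nodes of $[1,n]$. This divides $|y-\epsilon(t_0)|$ by at least $\mathsf T_k\big(\frac{n+1}{n-1}\big)\ge1+2k^2/n$, where $\mathsf T_k$ is the Chebyshev polynomial.

The errors at successive frame starts thus satisfy $e'\le e/(1+2k^2/n)+2k$, so they never exceed $n/k+2k$. Outputting the frame's initial value of $y$ throughout the frame gives error at most $n/k+4k$. ∎

Finally, we return to continuous time.

**Corollary 4.** *Consider*

$$\dot z_i=\sum_jA_{ij}(t,w_i)z_j+B_i(t,w_i)c_i,\qquad z_i(0)=0,$$

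*with $x_i$ the first entry of $z_i$. Suppose the coefficients are piecewise continuous in time and $\sum_j\|A_{ij}\|_\infty+\|B_i\|_\infty\le\Gamma$. For every $i$ and $t\ge\sqrt n/(4\mathrm e\Gamma)$, there are constant binary weights, not all zero, and a common 1-Lipschitz measurement such that*

$$|x_i(t)-\epsilon(t)|\ge\frac{\sqrt n}{26\,\Gamma}.$$

*Proof.* Use (12) with $T=\sqrt n/(4\mathrm e\Gamma)$, and expand the response in its Peano–Baker series. The term with $k$ coefficient factors has degree at most $k$ in $a$ and norm at most $T(\Gamma T)^k/(k+1)!$.

Put $L=\lfloor\sqrt n/2\rfloor\ge1$. For $k>L$, we have $(\Gamma T)^k/k!\le(\mathrm e\Gamma T/k)^k\le2^{-k}$. These terms therefore total at most $T/6$. By the star case of Lemma 2, the sum of the remaining terms of $x_i(t)$ differs from $T$ by at least $3T/5$ for some $a\ne0$. The error is at least $13T/30\ge\sqrt n/(26\Gamma)$. ∎

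For (7) on a graph of maximum degree $d_{\max}$, one may take $\Gamma=2d_{\max}(\alpha+\gamma+1)+2\alpha+\gamma\sigma$.

## V. Illustrative Examples

The first example compares standard networks with $\phi=1$. Entries are orders of growth, and the last two columns give both upper and lower bounds.

| Graph | Shared weights | $\Lambda_{\rm c}$ | $\Lambda_1$ |
|---|---|---|---|
| Complete graph | $1$ | $\sqrt n$ | $n$ |
| Regular expander of fixed degree | $\log n$ | $\sqrt n$ | $n\log n$ |
| Torus of fixed dimension $k\ge3$ | $n^{1/k}$ | $\sqrt n$ | $n^{1+1/k}$ |
| Two-dimensional torus | $\sqrt n$ | between $\sqrt n$ and $\sqrt{n\log n}$ | $n^{3/2}$ |
| Ring | $n$ | $n$ | $n^2$ |
| Equal paths joined at one end | $D$ | $\sqrt{nD}$ | $nD$ |

Unit conductances give $\mathcal C\le n/\lambda$ on a regular graph with normalized spectral gap $\lambda$. On tori with equal sides, they give resistances $O(1)$ for $k\ge3$ and $O(\log n)$ for $k=2$ [17, Ch. 10]. For $m\ge2$ paths of length $l$ joined at one end, $\Phi=l\sqrt m$. The entries then follow from Remark 2, Theorems 1–3, and Corollary 1.

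The second example shows why Lemma 2 is needed beyond the classical degree bound. Take a complete 4-ary tree of depth $h$. Replace each edge above a node of height $k$ by a path of length $2^k$, so that $n=\Theta(4^h)$. At the branching nodes, (3) becomes

$$Z_{k+1}=2(Z_k+2^k),\qquad Z_0=0.$$

Hence $\Phi=h2^h$, and Corollary 2 gives $\Lambda_{\rm c}=\Theta(\sqrt n\log n)$.

For each $k\le h$, this tree is covered by $O(4^{h-k})$ sets of diameter less than $2^{k+1}$. These are the subtrees of height $k$ and pieces of the longer paths. Thus $r\sqrt{N(r)}=O(\sqrt n)$ for every $r\le D$, and the single-scale bound of Corollary 1 misses the logarithm.

## VI. Conclusion

A linear filter whose gains depend only on each agent's own weight has worst-case tracking error at least $\sqrt n/6$ for unit-rate measurements, whatever its topology, memory, or tuning. For constant weights, we determined the optimal order on all trees, on expanders, and on tori of every fixed dimension other than two. For freely varying weights and gains that use the current weight, we determined on every graph the optimal order of a bound that depends only on the rate of the average.

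Two questions remain open. We have not shown that $\Lambda_{\rm c}=\Theta(\sqrt{\mathcal C})$ on every graph, and a factor $\sqrt{\log n}$ separates our bounds on the two-dimensional torus. We also do not know whether the bound of Theorem 2 can be met on general graphs with a bounded number of states per agent.
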